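# A Short Proof of a Rate Region for Multiple-Access Relay Channels Whose Senders Know the Relay's Index

Claude

*Autonomous unpublished manuscript*

*Abstract*—Osmani-Bojd, Sahebalam and Hodtani stated an achievable rate region for the two-source multiple-access relay channel (MARC) with a common message. Their codebook requires both senders to know the index of the relay's current codeword, although their theorem does not list this assumption. We show that (i) under this assumption the whole region follows from two applications of one Slepian-Wolf decoding lemma, with no binning and no Fourier-Motzkin elimination, (ii) the same proof allows three of the eight inequalities to be deleted, and (iii) without the assumption the theorem is false, already for a noiseless binary channel.

## I. INTRODUCTION

The relay channel goes back to van der Meulen [2], and its basic coding theorems are due to Cover and El Gamal [3]. Kramer and van Wijngaarden [4] introduced the MARC, in which several senders share one relay. Slepian and Wolf [5] found the capacity region of the multiple-access channel with a common message. The main theorem of Osmani-Bojd, Sahebalam and Hodtani [1] joins the Slepian-Wolf region to partial decode-and-forward relaying.

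### A. Motivation and Work

The statement in [1] needs one correction. There the relay sends $x_R^n(m)$, where $m=(m_1,m_2)$ contains a piece of each sender's previous message. The senders' words $x_k^n(j,m,l_k,q_k)$ are drawn conditionally on $x_R^n(m)$, so each sender must know all of $m$. An ordinary MARC does not provide this knowledge, and Section IV-C shows that for an ordinary MARC the theorem is false. We therefore make the assumption explicit, and under it we prove the entire region, for every admissible distribution.

The argument in [1] uses three random partitions and a decoder that examines two blocks at once. It lists eleven decoding conditions without derivation, and omits the passage from these conditions to the region. The proof below is complete and needs only one decoding lemma, with four cases. View the codebook as a square array, with the old index naming the row and the new index naming the column. *Each row is a Slepian-Wolf code for the relay, and each column is a Slepian-Wolf code for the destination.* An explicit split of the rates does the rest.

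The tools are classical. Cover and Leung [6] let senders cooperate on messages learned through feedback. The closest work for the MARC is that of Hou, Koetter and Kramer [7], who use relay-source feedback for this purpose. Backward decoding comes from Willems and van der Meulen [8]. It is applied to relay networks in [9], and is combined with rate splitting and a common message in [10, App. A]. Our split is a small case of the addition of polymatroids (see [11]), together with the usual transfer of common bits to private indices. What we contribute is the short derivation of the region of [1] and the counterexamples. We claim no new coding technique.

### B. Paper Organization

Section II proves the decoding lemma and fixes the model. Section III states and proves the theorem. Section IV treats special cases and the failure of the theorem for the ordinary MARC, and Section V concludes.

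## II. PRELIMINARIES

### A. Notation

Alphabets are finite and logarithms have base 2. Sequences of length $n$ are *jointly $\epsilon$-typical* for a tuple of random variables if $|-\frac1n\log p(g^n)-H(G)|\le\epsilon$ for every subtuple $G$. To *draw a word from* $p(z|s)$ means to draw it from $\prod_t p(z_t|s_t)$, where $s^n$ is its parent word, using fresh randomness.

### B. Slepian-Wolf Random Codes

Let $(T,S,Z_1,Z_2,Y)$ be random variables with $Z_1,Z_2$ conditionally independent given $(T,S)$. Put

$$
\begin{aligned}
I_1&=I(Z_1;Y|T,S,Z_2), & I_2&=I(Z_2;Y|T,S,Z_1),\\
I_3&=I(Z_1,Z_2;Y|T,S), & I_4&=I(S,Z_1,Z_2;Y|T).
\end{aligned}\tag{1}
$$

We have $I_3-I_2=I(Z_1;Y|T,S)\le I(Z_1;Y,Z_2|T,S)=I_1$. With the chain rule, this gives

$$0\le I_3-I_2\le I_1\le I_3\le I_4.\tag{2}$$

The following lemma is the standard random-coding argument for the region of [5].

**Lemma.** Let $0<\theta<1$, and let $\rho_0,\rho_1,\rho_2\ge0$ satisfy

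$$\rho_1\le I_1,\qquad \rho_2\le I_2,\qquad \rho_1+\rho_2\le I_3,\qquad \rho_0+\rho_1+\rho_2\le I_4.$$

Let the index $i_k$ take at most $2^{n\theta\rho_k}$ values, $k=0,1,2$. Draw one word $t^n$ from $p(t)$, words $s^n(i_0)$ from $p(s|t)$, and words $z_k^n(i_0,i_k)$ from $p(z_k|t,s)$, $k=1,2$. Send the words of any fixed triple $(i_0,i_1,i_2)$ through the memoryless channel $p(y|t,s,z_1,z_2)$. Then a decoder that knows the codebook recovers the triple with an error probability, averaged over codebooks, that tends to $0$ as $n\to\infty$, uniformly in the triple.

*Proof.* Decode to the unique triple whose words are jointly $\epsilon$-typical with $y^n$. By the law of large numbers, the true triple passes this test with probability tending to 1. A wrong triple differs from it

1. in $i_1$ only,
2. in $i_2$ only,
3. in $i_1$ and $i_2$ but not in $i_0$, or
4. in $i_0$.

In case $j$, write the expression for $I_j$ in (1) as $I(F;Y|C)$. The wrong triple shares the words $c^n$ with the true one. Given $c^n$, its other words $f^n$ have law $\prod_t p(f_t|c_t)$ and are independent of $y^n$. There are at most $2^{n(H(C,F,Y)+\epsilon)}$ typical tuples, so it passes with probability

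$$\sum_{\text{typical }(c^n,f^n,y^n)}\frac{p(c^n,f^n)\,p(c^n,y^n)}{p(c^n)}\le 2^{-n(I_j-4\epsilon)}.$$

Case $j$ contains fewer than $2^{n\theta I_j}$ triples, and hence none if $I_j=0$. Choose $\epsilon>0$ with $4\epsilon<(1-\theta)I_j$ for every positive $I_j$, and apply the union bound. ∎

### C. Multiple-Access Relay Channel

The channel is memoryless, with law $p(y_R,y_D|x_1,x_2,x_R)$. The messages $w_0,w_1,w_2$ are independent and uniform, and sender $k$ knows $(w_0,w_k)$. Each relay input is a function of the earlier outputs $Y_R$. The destination must recover all three messages from the outputs $Y_D$. A rate triple is *achievable* if it can be approached by codes with vanishing average error probability. This is the *ordinary* MARC.

The codebook of [1] needs the following in addition.

**Assumption (K).** When the relay selects its word $x_R^n(m)$ for a block, both senders know the index $m$ before that block begins.

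This holds if the relay announces $m$. It also holds if $Y_R$ is fed back to the senders, who can then compute $m$ themselves. We use (K) as the codebook of [1] does: a sender learns only the piece of the other's previous block that the relay has decoded.

## III. MAIN THEOREM

Consider a distribution

$$p(x_R)\,p(u_0|x_R)\prod_{k=1}^2p(u_k|u_0,x_R)\,p(x_k|u_0,u_k,x_R).\tag{3}$$

Write $V=(X_R,U_0,U_1,U_2)$ and

$$
\begin{aligned}
a_1&=I(U_1;Y_R|X_R,U_0,U_2), & d_1&=I(X_1;Y_D|V,X_2),\\
a_2&=I(U_2;Y_R|X_R,U_0,U_1), & d_2&=I(X_2;Y_D|V,X_1),\\
a_3&=I(U_1,U_2;Y_R|X_R,U_0), & d_3&=I(X_1,X_2;Y_D|V),\\
a_4&=I(U_0,U_1,U_2;Y_R|X_R), & d_4&=I(V,X_1,X_2;Y_D)=I(X_1,X_2,X_R;Y_D).
\end{aligned}
$$

**Theorem.** Under Assumption (K), for every distribution (3), every nonnegative triple satisfying

$$
\begin{aligned}
R_1&\le a_1+d_1,\\
R_2&\le a_2+d_2,\\
R_1+R_2&\le a_3+d_3,\\
R_0+R_1+R_2&\le\min(a_4+d_3,\ d_4)
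\end{aligned}\tag{4}
$$

is achievable. In particular, under (K), so is the region of [1, (8)–(9)], which is the union over (3) of the triples satisfying both (4) and

$$
\begin{aligned}
R_1&\le I(U_1,X_1;Y_D|U_0,U_2,X_2,X_R)+I(X_R;Y_D),\\
R_2&\le I(U_2,X_2;Y_D|U_0,U_1,X_1,X_R)+I(X_R;Y_D),\\
R_1+R_2&\le I(U_1,U_2,X_1,X_2;Y_D|U_0,X_R)+I(X_R;Y_D).
\end{aligned}\tag{5}
$$

### A. Proof of the Theorem

Both $(a_j)$ and $(d_j)$ are instances of (1), by the substitutions in Table I. In each instance (3) gives the required conditional independence, so both satisfy (2).

**TABLE I: The Two Uses of the Lemma**

| Decoder | $T$ | $S$ | $Z_k$ | $Y$ | $I_j$ | Knows | Decodes |
|---|---|---|---|---|---|---|---|
| Relay | $X_R$ | $U_0$ | $U_k$ | $Y_R$ | $a_j$ | row $m$ | $(l_0,l_1,l_2)$ |
| Destination | constant | $V$ | $X_k$ | $Y_D$ | $d_j$ | column $l$ | $(m,q_1,q_2)$ |

*Rate splitting:* Let $R=R_0+R_1+R_2$. We find $r_0,r_1,r_2,s_1,s_2\ge0$ with

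$$r_1\le a_1,\quad r_2\le a_2,\quad r_1+r_2\le a_3,\quad r_0+r_1+r_2\le a_4,\tag{6}$$

$$s_1\le d_1,\quad s_2\le d_2,\quad s_1+s_2\le d_3,\tag{7}$$

$$r_k+s_k\ge R_k\ \ (k=1,2),\qquad r_0+r_1+r_2+s_1+s_2=R.\tag{8}$$

By (2) and $R_1\le a_1+d_1$, we can choose $r_1\in[a_3-a_2,\,a_1]$ and $s_1\in[d_3-d_2,\,d_1]$ with

$$r_1+s_1=\max(R_1,\ a_3+d_3-a_2-d_2).$$

Put $r_2=a_3-r_1$, $s_2=d_3-s_1$ and $r_0=a_4-a_3$. These five numbers are nonnegative and satisfy (6) and (7). By (4), their total $a_4+d_3$ is at least $R$, and

$$r_2+s_2=\min(a_3+d_3-R_1,\ a_2+d_2)\ge R_2.$$

Now decrease them continuously towards a nonnegative point with $r_0=0$ and $r_k+s_k=R_k$, whose total is $R_1+R_2\le R$. Stop when the total equals $R$. Then (6)–(8) hold.

Fix $0<\theta<1$. Each block carries five bit strings $l_0,l_1,l_2,q_1,q_2$, where $l_i$ has length $\lfloor n\theta r_i\rfloor$ and $q_k$ has length $\lfloor n\theta s_k\rfloor$. Put $n\theta R_k$ new bits of $w_k$ into $(l_k,q_k)$, $k=1,2$. Fill all remaining positions of the five strings with $n\theta R_0$ new bits of $w_0$. By (8) this is possible, up to $O(1)$ bits of rounding. Sender $k$ knows $l_0$, $l_k$ and $q_k$.

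*Random codebook generation:* Let $m$ range over the same set as $l=(l_0,l_1,l_2)$. For all index values and $k=1,2$, draw

$$
\begin{aligned}
&x_R^n(m) &&\text{from } p(x_R),\\
&u_0^n(m,l_0) &&\text{from } p(u_0|x_R),\\
&u_k^n(m,l_0,l_k) &&\text{from } p(u_k|u_0,x_R),\\
&x_k^n(m,l_0,l_k,q_k) &&\text{from } p(x_k|u_0,u_k,x_R).
\end{aligned}
$$

*Encoding:* Use $B+1$ blocks of length $n$. The strings $l^{(b)},q_1^{(b)},q_2^{(b)}$ carry data for $1\le b\le B$ and are all-zero for $b=0$ and $b=B+1$. In block $b$, let $m$ be the relay's estimate of $l^{(b-1)}$. The relay sends $x_R^n(m)$. Sender $k$, who knows $m$ by (K), sends $x_k^n(m,l_0^{(b)},l_k^{(b)},q_k^{(b)})$.

*Decoding and error analysis:* The relay works forwards, using $m$ to decode $l^{(b)}$ from block $b=1,\dots,B$. The destination works backwards, using its estimate of $l^{(b)}$ to decode $(m,q_1^{(b)},q_2^{(b)})$ from block $b=B+1,\dots,1$. It takes the decoded $m$ as its estimate of $l^{(b-1)}$.

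Consider first the *ideal run*, in which block $b$ is sent with $m=l^{(b-1)}$ and the destination is handed the true $l^{(b)}$. All indices are then independent of the codebook.

1) *Rows.* For fixed $m$, the words $x_R^n(m)$, $u_0^n(m,l_0)$ and $u_k^n(m,l_0,l_k)$ form the code of the Lemma for the first line of Table I. Averaging over the words $x_k^n$, which the relay's decoder does not use, gives the memoryless channel $p(y_R|x_R,u_0,u_1,u_2)$. The rates $(r_0,r_1,r_2)$ meet the conditions of the Lemma by (6).

2) *Columns.* For fixed $l$, the words
$$v^n(m)=\big(x_R^n(m),\,u_0^n(m,l_0),\,u_1^n(m,l_0,l_1),\,u_2^n(m,l_0,l_2)\big)$$
are independent draws from $p(v)$, and the words $x_k^n(m,l_0,l_k,q_k)$ are drawn from $p(x_k|v)$. This is the code of the Lemma for the second line of Table I. The rates $(r_0+r_1+r_2,\,s_1,\,s_2)$ meet its conditions by (7), (8) and $R\le d_4$.

So, for fixed $B$, all $2B+1$ decisions of the ideal run are correct with probability tending to 1. Run the real system with the same messages, codebook and channel noise. When all ideal decisions are correct, forward induction on $b$ shows that the real transmissions equal the ideal ones. Backward induction then shows that the destination makes the ideal decisions, and so recovers every message bit.

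Hence some sequence of codebooks has vanishing error probability, with rates tending to $\frac{\theta B}{B+1}(R_0,R_1,R_2)$. Let $B\to\infty$ and $\theta\to1$. ∎

*Remark 1.* The proof also works if the senders use the true $l^{(b-1)}$ in place of the relay's estimate, since the ideal run is the same.

*Remark 2.* Letting common bits enter all five strings closes a gap in [1]. Condition (16) there forces $R_0\le a_4$, which the stated region does not require. For example, if $Y_R$ is constant, that condition gives $R_0=0$. Yet (4)–(5) with constant $U_0,U_1,U_2$ allow $R_0=I(X_1,X_2;Y_D|X_R)$.

## IV. THE RESULTS OF THE THEOREM

### A. Relaying the Common Message and the Slepian-Wolf Region

If $U_1$ and $U_2$ are constant, then $r_1=r_2=0$, so $l$ consists of common bits only. By Remark 1, (4) is then achievable for the ordinary MARC. Taking also $X_R$ constant, $Y_R=Y_D$ and $U_0=S$ gives $a_4+d_3=d_4$, and (4) becomes the region of [5].

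### B. The Cover-El Gamal Rate

Let $X_2,U_2,U_0$ be constant and $R_0=R_2=0$. The only active sender knows all of $l$, so Remark 1 again removes (K). We obtain the partial decode-and-forward rate of [3],

$$\min\big(I(X_1,X_R;Y_D),\ I(U_1;Y_R|X_R)+I(X_1;Y_D|U_1,X_R)\big).$$

### C. Failure of the Region for the Ordinary MARC

**Proposition.** There is an ordinary MARC for which a triple satisfying (4) and (5), for a distribution (3), is not achievable.

*Proof.* Let all inputs be binary, and let

$$Y_R=X_1,\qquad Y_D=X_2.$$

Take $X_R$ and $X_1$ to be independent fair bits, $U_1=X_1$, $X_2=X_R$, and $U_0,U_2$ constant. This distribution has the form (3), and

$$(a_1,a_2,a_3,a_4)=(1,0,1,1),\qquad (d_1,d_2,d_3,d_4)=(0,0,0,1),\qquad I(X_R;Y_D)=1.$$

Thus $(R_0,R_1,R_2)=(0,1,0)$ satisfies (4) and (5). But in any code for the ordinary MARC, the destination sees only the input of sender 2, which is independent of $w_1$. No positive $R_1$ is achievable. ∎

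Nor can the statement be repaired by replacing the first two bounds of (5) with the cut-set terms $I(X_1,X_R;Y_D|X_2)$ and $I(X_2,X_R;Y_D|X_1)$. Let $X_k=(E_k,G_k)$ and $X_R$ be pairs of bits, with $Y_R=(E_1,E_2)$ and $Y_D=G_1+G_2\in\{0,1,2\}$. Choose $X_R=(G_1,G_2)$ equal to $00,01,10,11$ with probabilities $\frac13,\frac16,\frac16,\frac13$. Let $U_0$ be constant, and let $U_k=E_k$ be fair bits, independent of each other and of $X_R$.

Then $(a_j)=(1,1,2,2)$, $d_4=I(X_R;Y_D)=\log3$, and both cut-set terms equal $\log 3-\frac23$. So $R_0=0$, $R_1=R_2=\frac12\log3$ meets every bound. However, the relay cannot affect $Y_D$, and the binary adder channel has sum capacity $\frac32<\log3$ [12, Sec. 15.3].

## V. CONCLUSION

When the senders know the relay's index, as the codebook of [1] requires, the full region of [1] follows by reading one codebook along its rows and along its columns. The three inequalities (5) are not needed. For the ordinary MARC the region is not achievable in general, although its Slepian-Wolf and Cover-El Gamal special cases remain valid.
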